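# Average-Cost MDPs: Which Sequences of Discount Factors Suffice to Verify Boundedness of Relative Values?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality inequalities for average-cost Markov decision processes (MDPs) are commonly derived from finiteness of the supremum (Assumption B) or of the lower limit (Assumption $\underline{\rm B}$) of discounted relative values. For four classes of models, this paper finds all sequences of discount factors $\alpha_n\uparrow1$ along which these assumptions can be checked. For MDPs with bounded costs, the criterion for either assumption is that $(1-\alpha_n)^{-1}$ has bounded increments. For uncontrolled chains with bounded costs, the criterion for Assumption B is that $(1-\alpha_n)^{-1/2}$ has bounded increments. For countable uncontrolled chains with inf-compact costs, the criterion for Assumption B is a density condition, which holds for $\alpha_n=1-e^{-\kappa\sqrt n}$ exactly when $\kappa<\pi$. For MDPs with unbounded costs no sequence suffices, and Assumption $\underline{\rm B}$ may hold without holding along any single sequence. The paper also shows that the weakened and the usual optimality inequalities coincide.

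## 1. Introduction

This paper determines how many discount factors have to be examined to verify the boundedness assumptions of the vanishing discount approach. These assumptions concern the relative values $u_\alpha(x)=v_\alpha(x)-\inf_y v_\alpha(y)$, where $v_\alpha$ is the optimal discounted cost.

Sennott [13] derived optimality inequalities for countable MDPs from bounds on relative values. Schäl [12] did this for Borel state spaces and compact action sets under Assumption B, which requires $\sup_\alpha u_\alpha(x)<\infty$ for all $x$. Hernández-Lerma [8] treated noncompact action sets. Feinberg et al. [7] and Feinberg and Kasyanov [5] obtained a weakened inequality under Assumption $\underline{\rm B}$, which requires only $\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$. The two assumptions differ [5, Example 4.1].

The closest work is by Feinberg, Kasyanov, and Paliichuk [6]. They fix a sequence $\alpha_n\uparrow1$ and introduce Assumption $\underline{\rm B}_{\{\alpha_n\}}$, in which the lower limit is taken along this sequence. They observe that it implies Assumption $\underline{\rm B}$, and that its validity for all sequences is equivalent to Assumption B.

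We ask for which sequences nothing is lost by ignoring all other discount factors. A sequence *detects* $\underline{\rm B}$ in a class of models if $\underline{\rm B}$ implies $\underline{\rm B}_{\{\alpha_n\}}$ throughout the class. It *certifies* B if boundedness of $\{u_{\alpha_n}(x)\}_n$ for every $x$ implies B throughout the class. We prove the following necessary and sufficient conditions.

| Class | Detects $\underline{\rm B}$ | Certifies B |
|---|---|---|
| MDPs with costs bounded below | never | never |
| MDPs with bounded costs | $(1-\alpha_n)^{-1}$ has bounded increments | $(1-\alpha_n)^{-1}$ has bounded increments |
| Uncontrolled chains with bounded costs | $(1-\alpha_n)^{-1}$ has bounded increments | $(1-\alpha_n)^{-1/2}$ has bounded increments |
| Countable uncontrolled chains with inf-compact costs | $(1-\alpha_n)^{-1}$ has bounded increments | $\{\log^2(1-\alpha_n)\}$ has a separated subset of lower uniform density $>\pi^{-2}$ |

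Thus the critical rates of $1-\alpha_n$ for Assumption B are $1/n$, $1/n^2$, and $e^{-\pi\sqrt n}$. The first two suffice in their classes, and the third does not. These are worst-case statements, and the examples proving necessity have several closed sets of states.

Two further results clarify the scope of [6]. First, the weakened optimality inequality is the usual one, so the additional limit condition in [6, Corollaries 3.4 and 3.12] always holds. Second, there is an MDP that satisfies $\underline{\rm B}$ and violates $\underline{\rm B}_{\{\alpha_n\}}$ for every sequence. Hence the usual inequality holds under strictly weaker conditions than those in [6].

Abel summability along sequences was studied by Armitage and Maddox [1]. It concerns normalized sums such as $(1-\alpha)v_\alpha$, whereas here $v_\alpha$ must be controlled up to a bounded error. Our density criterion belongs to the family of Cartwright-type theorems (see Blank and Ulanovskii [4]), and its proof uses Beurling's sampling theorem and his method of limits of translates [2]. Related questions in the unit disc are considered by Massaneda and Thomas [10]. Root-exponential nodes are familiar from Newman's work on rational approximation [11]. Power series are encoded by deterministic chains in [3, 5]. In our constructions the infimum over all states has to be prescribed as well.

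## 2. Preliminaries

Let $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. An MDP is given by state and action sets $\mathbb X$ and $\mathbb A$, which are Borel subsets of Polish spaces, a transition probability $q$, and a measurable cost $c:\mathbb X\times\mathbb A\to\mathbb R\cup\{+\infty\}$ that is bounded below. Policies, denoted by $\chi$, may be randomized and history dependent. A deterministic policy is a measurable map $\phi:\mathbb X\to\mathbb A$. For $\alpha\in[0,1)$ put
$$v^\chi_\alpha(x)=\mathbb E^\chi_x\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad w^\chi(x)=\limsup_{N\to\infty}\frac1N\mathbb E^\chi_x\sum_{t=0}^{N-1}c(x_t,a_t).$$
Let $v_\alpha(x)$ and $w(x)$ be the infima over all policies, and let $w^*=\inf_xw(x)$. Throughout the paper $w^*<\infty$, and at least one of the following assumptions holds.

**Assumption W\*** ([7]). The function $c$ is inf-compact, that is, has compact level sets, on $\mathcal K\times\mathbb A$ for each compact $\mathcal K\subset\mathbb X$, and $q$ is weakly continuous in $(x,a)$.

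**Assumption S\*** ([8]). For each $x$, the function $c(x,\cdot)$ is inf-compact and $q(\cdot|x,a)$ is setwise continuous in $a$.

All our examples satisfy both assumptions. Define
$$m_\alpha=\inf_xv_\alpha(x),\quad u_\alpha=v_\alpha-m_\alpha,\quad \underline w=\liminf_{\alpha\uparrow1}(1-\alpha)m_\alpha,\quad\overline w=\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha .$$
By [12, Lemma 1.2], $m_\alpha$ is finite and $\overline w\le w^*$. Adding a constant to $c$ does not change $u_\alpha$, so we may take $c\ge0$ when convenient.

A sequence $\{\alpha_n\}\subset[0,1)$ is always assumed to increase strictly to $1$. Each of the following conditions is required for all $x\in\mathbb X$.

**Assumption B** ([12]). $\sup_{\alpha\in[0,1)}u_\alpha(x)<\infty$.

**Assumption ${\rm B}_{\{\alpha_n\}}$.** $\sup_nu_{\alpha_n}(x)<\infty$.

**Assumption $\underline{\rm B}_{\{\alpha_n\}}$** ([6]). $\liminf_nu_{\alpha_n}(x)<\infty$.

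**Assumption $\underline{\rm B}$** ([7]). $\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$.

Each assumption implies the next one. Under Assumption $\underline{\rm B}$, there are a deterministic policy $\phi$ and a measurable function $u:\mathbb X\to[0,\infty)$ satisfying the weakened average-cost optimality inequality (WACOI)
$$c(x,\phi(x))+\int_{\mathbb X}u(y)\,q(dy|x,\phi(x))\le\overline w+u(x),\qquad x\in\mathbb X,\tag{2.1}$$
and $w^\phi(x)=w(x)=w^*=\overline w$ for all $x$; see [7, Theorems 1 and 3] and [5, Theorem 3.3]. The average-cost optimality inequality (ACOI) is (2.1) with $\underline w$ in place of $\overline w$.

**Definition 2.1.** A sequence $\{\alpha_n\}$ *detects* $\underline{\rm B}$ in a class of MDPs if $\underline{\rm B}$ implies $\underline{\rm B}_{\{\alpha_n\}}$ for every MDP in the class. It *certifies* B in the class if ${\rm B}_{\{\alpha_n\}}$ implies B for every MDP in the class.

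A *chain* is an MDP with one action. We consider four classes:

- $\mathcal M$: all MDPs described above;
- $\mathcal M_b$: MDPs with bounded costs;
- $\mathcal C_b$: chains with bounded costs;
- $\mathcal C_{ic}$: chains with a countable discrete state space and a real-valued inf-compact cost, so that every set $\{x:c(x)\le\lambda\}$ is finite.

We write $\theta=\alpha/(1-\alpha)$ and $\theta_n=\alpha_n/(1-\alpha_n)$. Then $1+\theta=(1-\alpha)^{-1}$ and $d\alpha/d\theta=(1-\alpha)^2$.

A set $\Gamma\subset\mathbb R$ is *separated* if the distances between its distinct points are bounded away from zero. The lower uniform density of a separated set $\Gamma\subset[0,\infty)$ is
$$D^-(\Gamma)=\lim_{L\to\infty}\ \inf_{r\ge0}\frac{\#(\Gamma\cap[r,r+L))}{L}.$$

Let $\mathcal B_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$. If $g\in\mathcal B_\sigma$ and $\sup_{\mathbb R}|g|\le1$, then $|g(z)|\le e^{\sigma|\operatorname{Im}z|}$ and, by Bernstein's inequality, $\sup_{\mathbb R}|g'|\le\sigma$. We use the necessity part of Beurling's sampling theorem.

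**Theorem 2.2** (Beurling [2]). *Let $\Lambda\subset\mathbb R$, and let $\sup_{\mathbb R}|g|\le K\sup_\Lambda|g|$ for some $K$ and all $g\in\mathcal B_\sigma$. Then $\Lambda$ has a separated subset $\Gamma$ with*
$$\lim_{L\to\infty}\inf_{r\in\mathbb R}\#(\Gamma\cap[r,r+L))/L>\sigma/\pi.$$

## 3. Main Results

We first show that the constant in the optimality inequality does not depend on the choice of discount factors. The proof uses the resolvent identity. Averaging identities of this kind are standard in Tauberian arguments for dynamic programming; see Lehrer and Sorin [9].

**Theorem 3.1.** *The function $\alpha\mapsto(1-\alpha)m_\alpha$ is nondecreasing. In particular, $(1-\alpha)m_\alpha\le\underline w=\overline w\le w^*$ for all $\alpha\in[0,1)$.*

*Proof.* Let $c\ge0$ and $\alpha<\beta<1$. Fix $x$ and $\chi$, and put $c_t=\mathbb E^\chi_xc(x_t,a_t)$ and $A_t=\sum_{k\ge0}\alpha^kc_{t+k}$. Given the history up to epoch $t$, the continuation of $\chi$ is a policy. Hence $A_t\ge m_\alpha$. Since $\beta^n=\alpha^n+(\beta-\alpha)\sum_{t=1}^n\beta^{t-1}\alpha^{n-t}$,
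$$v^\chi_\beta(x)=A_0+(\beta-\alpha)\sum_{t\ge1}\beta^{t-1}A_t\ge\frac{1-\alpha}{1-\beta}\,m_\alpha .$$
It remains to take the infimum over $x$ and $\chi$. $\square$

Combining this theorem with (2.1) gives the following corollary.

**Corollary 3.2.** *WACOI and ACOI are the same inequality. Therefore Assumption $\underline{\rm B}$, together with Assumption W\* or S\*, implies ACOI.*

The next theorem gives four entries of the table in Section 1.

**Theorem 3.3.** *The following properties of a sequence $\{\alpha_n\}$ are equivalent:*

(a) $\sup_n(\theta_{n+1}-\theta_n)<\infty$;

(b) *it detects $\underline{\rm B}$ in $\mathcal M_b$;*

(c) *it detects $\underline{\rm B}$ in $\mathcal C_b$;*

(d) *it detects $\underline{\rm B}$ in $\mathcal C_{ic}$;*

(e) *it certifies* B *in $\mathcal M_b$.*

The proof uses two lemmas.

**Lemma 3.4.** *For a chain in $\mathcal C_{ic}$ with $c\ge0$, there is a finite set $X_0$ such that $m_\alpha=\min_{y\in X_0}v_\alpha(y)$ for all $\alpha$. Under Assumption $\underline{\rm B}$, there are finite constants $C_x$ such that $v_\alpha(x)\le C_x/(1-\alpha)$ for all $x$ and $\alpha$.*

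*Proof.* The inequality $v_\alpha(x)\ge c(x)+\alpha m_\alpha$ and Theorem 3.1 give $u_\alpha(x)\ge c(x)-w^*$. So we may take $X_0=\{x:c(x)\le w^*+1\}$. Under Assumption $\underline{\rm B}$ we have $w(x)=w^*<\infty$. Thus the expected $N$-step cost is at most $C_xN$ for all $N$, and summation by parts gives the bound. $\square$

For a power series $G$ in $\alpha$, let $|G|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Put $\|f\|=|(1-\alpha)f|_1$. Let $\mathcal W$ be the Banach space of real power series $f$ such that $\|f\|<\infty$ and $(1-\alpha)f(\alpha)\to0$ as $\alpha\uparrow1$.

The second lemma builds models with prescribed relative values. In it, $O(1)$ denotes a term that is bounded in $\alpha$ for each fixed state.

**Lemma 3.5.** *Let $\{f_i\}_{i\in I}\subset\mathcal W$, where $I$ is finite or countable and $\sum_i\|f_i\|<\infty$. In each of the following cases there is a model whose state space is partitioned into nonempty sets $\mathbb X_i$, $i\in I$, and the stated formula holds for $x\in\mathbb X_i$.*

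(i) *There is a chain in $\mathcal C_b$ with*
$$u_\alpha(x)=f_i(\alpha)-\inf_{j\in I}f_j(\alpha)+O(1).$$

(ii) *Let $I$ be finite and partitioned into blocks, and let $J(i)$ be the block containing $i$. There is a two-action MDP in $\mathcal M_b$ with*
$$u_\alpha(x)=\min_{j\in J(i)}f_j(\alpha)-\min_{j\in I}f_j(\alpha)+O(1).$$

(iii) *Let $I$ be finite. There is a chain in $\mathcal C_{ic}$ with*
$$u_\alpha(x)=\frac{\alpha(2-\alpha)}{2+\alpha}\Big(f_i(\alpha)-\min_{j\in I}f_j(\alpha)\Big)+O(1).$$

*Proof.* Write $(1-\alpha)f_i=\sum_t\Delta^i_t\alpha^t$, and put $\Delta_t=\sum_i|\Delta^i_t|$ and $K=2\sum_t\Delta_t$. Since $\sum_t\Delta^i_t=0$, the $t$-th coefficient of $f_i$ is $-\sum_{k>t}\Delta^i_k$.

(i) Let $\mathbb X_i=\{i\}\times\mathbb N_0$. The chain moves from $(i,t)$ to $(i,t+1)$ at the cost
$$c(i,t)=-\sum_{k>t}(\Delta_k+\Delta^i_k).$$
This cost belongs to $[-K,0]$ and is nondecreasing in $t$. Denoting the value of this chain by $v^0_\alpha$, we obtain
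$$v^0_\alpha(i,0)=\ell(\alpha)+f_i(\alpha),\qquad0\le v^0_\alpha(i,t+1)-v^0_\alpha(i,t)\le K,\tag{3.1}$$
where $\ell$ does not depend on $i$. Hence $m_\alpha=\ell(\alpha)+\inf_jf_j(\alpha)$, and (i) follows.

(ii) Add a second action with cost $K$. For $t\ge1$ it moves $(i,t)$ to $(i,t-1)$. It moves $(i,0)$ to $(i',0)$, where $i'$ follows $i$ in a fixed cyclic order on $J(i)$. Fix $\alpha$ and a block $J$. Put $\mu=\min_{j\in J}v^0_\alpha(j,0)$ and
$$W(i,t)=v^0_\alpha(i,t)-v^0_\alpha(i,0)+\mu,\qquad i\in J.$$
Then $\mu\le W\le0$.

For both actions, $W(x)\le c(x,a)+\alpha W(x')$, where $x'$ is the next state. For the first action this holds because $v^0_\alpha-W$ is a nonnegative constant on each $\mathbb X_i$. For the second action, (3.1) gives $W(x)\le K+W(x')\le K+\alpha W(x')$. Iterating, we get $v_\alpha\ge W\ge\mu$ on the block. Equality holds at a state $(j,0)$ attaining $\mu$.

This state can be reached from $(i,t)$ in $k\le t+|I|$ steps. Since $(1-\alpha)|\mu|\le K$,
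$$v_\alpha(i,t)\le kK+\alpha^k\mu\le\mu+2kK.$$
This proves (ii).

(iii) Let $\mathbb X_i$ consist of a state $i$ and of states $(i,t,k)$, $1\le k\le t$. From $i$ the chain moves to $(i,t,1)$ with probability $2^{-t}$, $t\in\mathbb N$. It then passes through $(i,t,2),\dots,(i,t,t)$ and returns to $i$. Put $c(i)=0$, $c(i,t,k)=t$ for $k<t$, and
$$c(i,t,t)=t+2^t(\Delta_{t-1}+\Delta^i_{t-1}).$$
This cost is inf-compact. The expected cost of a cycle is finite, so $w^*<\infty$.

The expected discounted cost of a cycle is $C(\alpha)+\alpha(1-\alpha)f_i(\alpha)$, where $C$ is bounded and does not depend on $i$. The cycle length has generating function $\alpha^2/(2-\alpha)$. Therefore
$$v_\alpha(i)=\frac{2-\alpha}{2+\alpha}\Big(\frac{C(\alpha)}{1-\alpha}+\alpha f_i(\alpha)\Big).$$
The function $(1-\alpha)v_\alpha(i)$ is bounded, and every other state $x\in\mathbb X_i$ leads to $i$ along a fixed finite path. So $v_\alpha(x)=v_\alpha(i)+O(1)$. By Lemma 3.4, $m_\alpha=\min_iv_\alpha(i)+O(1)$, which proves (iii). $\square$

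We now introduce the functions to which Lemma 3.5 will be applied. For $T\ge1$ let $z_T=T/(T+\theta)$. Then $1-z_T=\sum_{t\ge1}T^{-1}(1-T^{-1})^{t-1}\alpha^t$, so
$$|1-z_T|_1=1,\qquad|z_T|_1\le2,\qquad|1-2z_T|_1\le3.\tag{3.2}$$
For $1\le S<T$ define
$$p_{S,T}=(1+\theta)\,\frac{\theta}{\theta+S}\Big(\frac T{\theta+T}\Big)^2\,\frac{\theta-S}{\theta+S}\cdot\frac{\theta-T}{\theta+T}.$$
By (3.2), $p_{S,T}\in\mathcal W$ and $\|p_{S,T}\|\le36$. This function is bounded, vanishes at $\theta=S$ and $\theta=T$, and is nonnegative for $\theta\notin(S,T)$. Estimating each factor gives
$$p_{S,T}\le-\frac{(\theta-S)(T-\theta)}{32\,T},\qquad S\le\theta\le T,\tag{3.3}$$
$$|p_{S,T}|\le2\min\{\theta^2/S,\ T^2/\theta\},\qquad\theta\ge1.\tag{3.4}$$

*Proof of Theorem 3.3.* Let (a) hold. Statements (b)–(e) follow if $u_\alpha(x)$ is Lipschitz in $\theta$ for each $x$.

If $0\le c\le C$, then, with $c_t$ as in the proof of Theorem 3.1,
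$$\frac{d}{d\theta}v^\chi_\alpha(x)=(1-\alpha)^2\sum_tt\alpha^{t-1}c_t\in[0,C].$$
Hence the infima $v_\alpha(x)$ and $m_\alpha$ are Lipschitz in $\theta$.

Consider a chain in $\mathcal C_{ic}$ with $c\ge0$ that satisfies $\underline{\rm B}$. Convexity in $\alpha$ and Lemma 3.4 give
$$0\le\frac d{d\alpha}v_\alpha(x)\le\frac{2\,v_{(1+\alpha)/2}(x)}{1-\alpha}\le\frac{4C_x}{(1-\alpha)^2}.$$
Thus $v_\alpha(x)$ and $m_\alpha=\min_{X_0}v_\alpha$ are again Lipschitz in $\theta$.

Now let (a) fail. Among the midpoints of the intervals $(\theta_n,\theta_{n+1})$ choose numbers $S_j$, $j\in\mathbb N$, such that
$$S_1\ge2,\qquad S_{j+1}\ge S_j^2,\qquad\inf_n|\theta_n-S_j|\ge4^j.$$
Let $\beta_j=S_j/(1+S_j)$ and $p_j=p_{S_j,S_{j+1}}$. Define
$$f_1=\sum_{j\text{ odd}}2^{-j}p_j,\qquad f_2=\sum_{j\text{ even}}2^{-j}p_j,\qquad f_3=-\sum_j\frac{1+\theta}{S_j+\theta}.$$
These series converge in $\mathcal W$; the $j$-th term of the last one has norm at most $2/S_j$.

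By (3.4), $|p_i|\le2$ for $\theta\in[S_j,S_{j+1}]$ whenever $|i-j|\ge2$. For $j\ge2$, the point $S_j$ belongs to two adjacent intervals of this form, and $p_{j-1}$ and $p_j$ vanish at it. Hence
$$|f_1(\beta_j)|\le2,\qquad|f_2(\beta_j)|\le2,\qquad f_3(\beta_j)\le-j/2,\qquad j\ge2.\tag{3.5}$$
The last bound holds because each of the first $j$ fractions in $f_3$ is at least $1/2$.

Let $\theta_n\in[S_j,S_{j+1}]$. Its distances from both endpoints are at least $4^j$, and one of them is at least $S_{j+1}/4$. By (3.3), $p_j(\alpha_n)\le-4^j/128$. Each fraction in $f_3$ is at most $1$, and those with indices greater than $j+1$ add up to at most $2$. Thus
$$\min\{f_1,f_2\}(\alpha_n)\le2-2^j/128,\qquad f_3(\alpha_n)\ge-j-3.\tag{3.6}$$

Apply Lemma 3.5(i) or (iii) to the family $\{0,f_1,f_2\}$. By (3.5), all relative values are bounded along $\{\beta_j\}$, so $\underline{\rm B}$ holds. By (3.6), $u_{\alpha_n}(x)\to\infty$ at the states associated with the zero function. Therefore (b), (c), and (d) fail.

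Finally, apply Lemma 3.5(ii) to five functions arranged in the blocks $(f_1,f_2)$ and $(f_1,f_2,f_3)$. On the second block $u_\alpha(x)=O(1)$. On the first block
$$u_\alpha(x)=\big(\min\{f_1,f_2\}-f_3\big)^+(\alpha)+O(1).$$
This is bounded along $\{\alpha_n\}$ by (3.6) and unbounded along $\{\beta_j\}$ by (3.5). So (e) fails. $\square$

The last example relies on the corners produced by a choice between actions. Without control, much sparser sequences certify B.

**Theorem 3.6.** *A sequence $\{\alpha_n\}$ certifies* B *in $\mathcal C_b$ if and only if*
$$\sup_n\big(\sqrt{\theta_{n+1}}-\sqrt{\theta_n}\big)<\infty.\tag{3.7}$$

*Proof.* Let $0\le c\le C$, and let primes denote derivatives in $\alpha$. Then
$$\frac{d^2}{d\theta^2}v_\alpha(x)=(1-\alpha)^4v''_\alpha(x)-2(1-\alpha)^3v'_\alpha(x).$$
This is a difference of two numbers in $[0,2C/(1+\theta)]$. Hence the second derivative of $v_\alpha(x)-v_\alpha(y)$ in $\theta$ is at most $4C/(1+\theta)$ in absolute value. Compare this function with its linear interpolant on $[\theta_n,\theta_{n+1}]$, and take the supremum over $y$. For $\alpha\in[\alpha_n,\alpha_{n+1}]$ we get
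$$u_\alpha(x)\le\max\{u_{\alpha_n}(x),u_{\alpha_{n+1}}(x)\}+\frac{C(\theta_{n+1}-\theta_n)^2}{2(1+\theta_n)}.$$
Under (3.7) the last term is bounded, which proves sufficiency.

If (3.7) fails, choose pairs $1\le S_j<T_j$ of consecutive terms of $\{\theta_n\}$ with $\sqrt{T_j}-\sqrt{S_j}\ge2^j$. Apply Lemma 3.5(i) to $f_0=0$ and $f_j=2^{-j}p_{S_j,T_j}$, $j\in\mathbb N$. Each $f_j$ is bounded, and $\inf_{j\ge0}f_j(\alpha_n)=0$ for all $n$. Thus ${\rm B}_{\{\alpha_n\}}$ holds. At $\theta=(S_j+T_j)/2$, inequality (3.3) gives
$$f_j\le-2^{-j}\frac{(T_j-S_j)^2}{128\,T_j}\le-\frac{2^j}{128}.$$
So B fails at the states associated with $f_0$. $\square$

For a chain in $\mathcal C_{ic}$, Lemma 3.4 represents $u_\alpha(x)$ as a maximum of finitely many analytic functions. This leads to a different kind of criterion. Let
$$\Lambda=\{\log^2(1-\alpha_n):n\in\mathbb N\}.$$

**Assumption ${\rm D}_{\{\alpha_n\}}$.** The set $\Lambda$ has a separated subset $\Gamma$ with $D^-(\Gamma)>\pi^{-2}$.

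**Theorem 3.7.** *A sequence $\{\alpha_n\}$ certifies* B *in $\mathcal C_{ic}$ if and only if Assumption ${\rm D}_{\{\alpha_n\}}$ holds. In particular, $\alpha_n=1-e^{-\kappa\sqrt n}$, where $\kappa>0$, certifies* B *in $\mathcal C_{ic}$ if and only if $\kappa<\pi$.*

The two directions follow from the next two lemmas.

**Lemma 3.8.** *Let Assumption ${\rm D}_{\{\alpha_n\}}$ hold, and let $f$ be holomorphic in the unit disc with $|f(\zeta)|\le C/(1-|\zeta|)$. If $\{f(\alpha_n)\}$ is bounded, then $f$ is bounded on $[0,1)$. If $f(\alpha_n)\to0$, then $f(\alpha)\to0$ as $\alpha\uparrow1$.*

*Proof.* Choose $d\in(\pi^{-2},D^-(\Gamma))$ and $b\in(0,\pi/2)$ such that $2\pi bd>1$. For $\theta=e^s$ with $|\operatorname{Im}s|\le b$, the point $\zeta=\theta/(1+\theta)$ satisfies
$$1-|\zeta|^2=\frac{1+2\operatorname{Re}\theta}{|1+\theta|^2}\ge\frac{\cos b}{1+|\theta|}.$$
Thus $F(s)=f(e^s/(1+e^s))$ is holomorphic on this strip, and
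$$|F(s)|\le C_1(1+e^{\operatorname{Re}s}).\tag{3.8}$$

Suppose that one of the two assertions fails. Then there are $\delta>0$ and real numbers $t_j\to+\infty$ with $|F(t_j)|\ge\delta$. For the first assertion we may also require $|F(t_j)|\to\infty$. By (3.8), the function $|F(s)|e^{-2|s-t_j|}$ attains its maximum over $\mathbb R$ at some point $s_j$. With $M_j=|F(s_j)|$,
$$M_j\ge|F(t_j)|e^{2|s_j-t_j|},\qquad|F(s)|\le M_je^{2|s-s_j|},\quad s\in\mathbb R.\tag{3.9}$$
The first inequality and (3.8) imply $s_j\to+\infty$. Define
$$\Phi_j(z)=\frac{F(s_j+z)}{M_j\,(2\cosh(z/2))^4},\qquad|\operatorname{Im}z|\le b.$$
On this strip $|2\cosh(z/2)|^2\ge e^{|\operatorname{Re}z|}$. By (3.9), $|\Phi_j|\le1$ on $\mathbb R$. By (3.8), $|\Phi_j|\le C_2e^{s_j}$ on the whole strip for large $j$. The three-lines theorem gives
$$|\Phi_j(z)|\le(C_2e^{s_j})^{|\operatorname{Im}z|/b}.$$
Hence a subsequence of the functions $g_j(z)=\Phi_j(z/(2s_j))$ converges locally uniformly to an entire function $g$ with
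$$|g(z)|\le e^{|\operatorname{Im}z|/(2b)},\qquad|g(0)|=1/16.$$

Choose $R_0$ such that, for $R\ge R_0$, every interval of length $2R$ in $[0,\infty)$ contains at least $2dR$ points of $\Gamma$. Fix such an $R$, and let $r=\log^2(1-\alpha_n)$ belong to $\Gamma\cap[s_j^2-R,s_j^2+R]$. Since $\log\theta_n=\sqrt r+O(e^{-\sqrt r})$,
$$y:=2s_j(\log\theta_n-s_j)=r-s_j^2+o(1)$$
uniformly over such $r$ as $j\to\infty$. Moreover, $|g_j(y)|\le|f(\alpha_n)|/M_j$, which tends to zero in both cases. Since $\Gamma$ is separated, $g$ has at least $2dR$ distinct zeros in $[-R,R]$.

Jensen's formula now yields
$$2d(R-R_0)\le\log16+\frac1{2\pi}\int_0^{2\pi}\frac{R|\sin t|}{2b}\,dt=\log16+\frac R{\pi b}.$$
For large $R$ this contradicts $2\pi bd>1$. $\square$

**Lemma 3.9.** *If Assumption ${\rm D}_{\{\alpha_n\}}$ fails, then some $f\in\mathcal W$ is bounded on $\{\alpha_n\}$ and unbounded on $[0,1)$.*

*Proof.* Put $\sigma=1/\pi$.

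*Step 1: a limiting zero set.* Apply Theorem 2.2 to $\Lambda\cup(-\infty,0]$. Its conclusion fails, so there are $g_k\in\mathcal B_\sigma$ with $\sup_{\mathbb R}|g_k|=1$ that tend to zero uniformly on this set. Choose $r_k\in\mathbb R$ with $|g_k(r_k)|\ge1/2$. After passing to a subsequence, $g_k(r_k+\cdot)$ converges locally uniformly to some $g\in\mathcal B_\sigma$ with $|g(0)|\ge1/2$ and $\sup_{\mathbb R}|g|\le1$.

We have $r_k\to+\infty$, since otherwise $g$ would vanish on a half-line. Let $Z$ be the set of real zeros of $g$. By construction,
$$\text{if }\lambda_k\in\Lambda\text{ and }\lambda_k-r_k\to y\in\mathbb R\text{ along a subsequence, then }y\in Z.\tag{3.10}$$

*Step 2: a function that is small on $Z$.* Fix $\varepsilon>0$. We claim that there are $\sigma'\in(0,\sigma)$ and an integrable function $\psi$ such that
$$h(y)=\int_{-\sigma'}^{\sigma'}\psi(\xi)e^{-iy\xi}d\xi\quad\text{satisfies}\quad\sup_{\mathbb R}|h|\ge1,\qquad|h|\le\varepsilon\text{ on }Z.$$
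If $\mathbb R\setminus Z$ contains arbitrarily long intervals, translate $\sin(\sigma y/2)/(\sigma y/2)$ to the center of a sufficiently long one.

Otherwise $\sum_{\lambda\in Z}1/|\lambda|=\infty$, and we use a standard device of sampling theory. For a finite set $Z'\subset Z$, let
$$h_0(y)=g(y)\sum_{\lambda\in Z'}\frac{\operatorname{sign}\lambda}{\lambda-y}.$$
On $Z$ we have $|h_0|\le\sup_{\mathbb R}|g'|\le\sigma$, while $|h_0(0)|\ge\frac12\sum_{\lambda\in Z'}1/|\lambda|$ can be made arbitrarily large. Since $h_0\in\mathcal B_\sigma\cap L^2(\mathbb R)$, the Paley–Wiener theorem shows that $h_0$ is the Fourier transform of a function in $L^2[-\sigma,\sigma]$. Restricting that function to $[-\sigma',\sigma']$, with $\sigma'$ close to $\sigma$, changes $h_0$ by at most $1$ on $\mathbb R$. Normalization proves the claim.

*Step 3: transfer to discount factors.* For large $k$ put $s_k=\sqrt{r_k}$ and $T_k=e^{s_k}/s_k\ge1$. Define
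$$y_k(\alpha)=2s_k\log\frac{T_k+\theta}{T_k+e^{s_k}-1},\qquad f_k(\alpha)=\frac{1+\theta}{T_k+\theta}\,h(y_k(\alpha)).$$
The factor in front of $h$ is at most $1$, so $f_k$ is bounded. Also,
$$(1-\alpha)f_k=\frac1{T_k}\int_{-\sigma'}^{\sigma'}\psi_k(\xi)\,z_{T_k}^{\,1+2is_k\xi}\,d\xi,$$
where $\psi_k$ does not depend on $\alpha$ and $|\psi_k|=|\psi|$.

For real $\eta$ and $l\ge2$, the product formula for $\sinh$ gives
$$\left|\binom{1+i\eta}{l}\right|=\frac{|\eta|\,|1+i\eta|}{l(l-1)}\prod_{j=1}^{l-2}\Big(1+\frac{\eta^2}{j^2}\Big)^{1/2}\le\frac{(1+\eta^2)e^{\pi|\eta|/2}}{l(l-1)}.$$
Expanding in powers of $1-z_T$ and using (3.2), we obtain $|z_T^{1+i\eta}|_1\le3(1+\eta^2)e^{\pi|\eta|/2}$. Since $\pi\sigma'<1$,
$$\|f_k\|\le3\|\psi\|_{L^1}\,s_k(1+s_k^2)\,e^{-(1-\pi\sigma')s_k}\to0.\tag{3.11}$$

Let $s=-\log(1-\alpha)$. If $y=y_k(\alpha)$ stays in a fixed bounded set, then
$$e^{s-s_k}=1+\big(1+(T_k-1)e^{-s_k}\big)\big(e^{y/(2s_k)}-1\big)=1+\frac y{2s_k}+O(s_k^{-2}).$$
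Consequently, uniformly for such $y$,
$$\log^2(1-\alpha)-r_k=y+o(1),\qquad\frac{1+\theta}{T_k+\theta}=1+o(1).\tag{3.12}$$
Every real number belongs to the range of $y_k$ for large $k$. Hence $\liminf_k\sup_\alpha|f_k(\alpha)|\ge1$.

On the other hand, take any indices $n_k$. By (3.10) and (3.12), every finite limit point of $y_k(\alpha_{n_k})$ belongs to $Z$. Since $h$ vanishes at infinity, $\limsup_k\sup_n|f_k(\alpha_n)|\le\varepsilon$. In view of (3.11), the real or the imaginary part of some $f_k$ is a function $f\in\mathcal W$ with
$$\|f\|+\sup_n|f(\alpha_n)|\le2\varepsilon,\qquad\sup_\alpha|f(\alpha)|\ge1/2.\tag{3.13}$$

*Step 4: conclusion.* The functions in $\mathcal W$ that are bounded on $\{\alpha_n\}$ form a Banach space with the norm $\|f\|+\sup_n|f(\alpha_n)|$. The evaluations $f\mapsto f(\alpha)$, $\alpha\in[0,1)$, are continuous functionals on this space. Since $\varepsilon$ in (3.13) is arbitrary, their norms are unbounded. The Banach–Steinhaus theorem provides the required function. $\square$

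*Proof of Theorem 3.7.* Let Assumption ${\rm D}_{\{\alpha_n\}}$ hold, and let a chain in $\mathcal C_{ic}$ with $c\ge0$ satisfy ${\rm B}_{\{\alpha_n\}}$. The power series $v_\alpha(x)$ has nonnegative coefficients. By Lemma 3.4, it extends to the unit disc, where its modulus is at most $C_x/(1-|\zeta|)$. By Lemma 3.8, each difference $v_\alpha(x)-v_\alpha(y)=u_\alpha(x)-u_\alpha(y)$ is bounded on $[0,1)$. Assumption B follows because
$$u_\alpha(x)=\max_{y\in X_0}\,[v_\alpha(x)-v_\alpha(y)].\tag{3.14}$$

If Assumption ${\rm D}_{\{\alpha_n\}}$ fails, apply Lemma 3.5(iii) to $\{0,f\}$, with $f$ from Lemma 3.9. Up to bounded terms and a factor tending to $1/3$, the relative values are $f^+$ and $f^-$. Thus ${\rm B}_{\{\alpha_n\}}$ holds and B fails.

For $\alpha_n=1-e^{-\kappa\sqrt n}$, the set $\Lambda=\kappa^2\mathbb N$ has density $\kappa^{-2}$. $\square$

It is asked in [6], after Theorem 3.2 there, when the limiting relative value function is the same for different sequences. The following corollary gives a sufficient condition in the class $\mathcal C_{ic}$.

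**Corollary 3.10.** *Consider a chain in $\mathcal C_{ic}$. If Assumption ${\rm D}_{\{\alpha_n\}}$ holds and $u_{\alpha_n}(x)\to u(x)<\infty$ for all $x$, then $u_\alpha(x)\to u(x)$ as $\alpha\uparrow1$ for all $x$.*

*Proof.* Apply the second assertion of Lemma 3.8 to $v_\alpha(x)-v_\alpha(y)-u(x)+u(y)$, and use (3.14). $\square$

It remains to consider controlled models with unbounded costs. Here even a sequence chosen for the given MDP may be insufficient.

**Theorem 3.11.** *No sequence detects $\underline{\rm B}$ or certifies* B *in $\mathcal M$. Moreover, there is an MDP with two actions, continuous costs, and continuous deterministic transitions that satisfies $\underline{\rm B}$ and violates $\underline{\rm B}_{\{\alpha_n\}}$ for every sequence $\alpha_n\uparrow1$.*

*Proof.* Let $\gamma_j=1-4^{-j}$, let $\Omega=\prod_{j\ge1}(\gamma_j,\gamma_{j+1}]$ have the product topology, and let $\mathbb X=\Omega\times\mathbb N\times\mathbb N_0$. We call $j$ the level and $t$ the counter of the state $x=(\omega,j,t)$. The actions are:

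- *stay*, which costs $-2^{-j}+\omega_j^{-t}/((t+1)(t+2))$ and leads to $(\omega,j,t+1)$;
- *leave*, which costs $t\,\omega_j^{-t}$ and leads to $(\omega,j+1,0)$.

Assumptions W\* and S\* hold. The policy that always leaves has finite total cost, so $w^*\le0$ and all discounted values are finite.

Let $J=J(\omega,\alpha)=\min\{i:\alpha\le\omega_i\}$. We claim that
$$v_\alpha(x)\ge-\frac{2^{-J}}{1-\alpha},\qquad\text{and}\qquad v_\alpha(x)\le-\frac{2^{-J}}{1-\alpha}+t\omega_j^{-t}+2\quad\text{if }J>j.\tag{3.15}$$
At a level $i<J$ we have $\alpha>\omega_i$, so staying there forever has infinite cost. Consider a sojourn at such a level that begins with counter $s$ and ends by leaving with counter $s'$. Its cost, discounted to its beginning, is at least
$$-(s'-s)+\alpha^{s'-s}s'\omega_i^{-s'}\ge0.$$
Every step at a level $i\ge J$ costs at least $-2^{-J}$. This proves the lower bound along every trajectory.

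For the upper bound, leave $J-j$ times and then stay forever. The cost is at most $t\omega_j^{-t}+1-\alpha^{J-j}2^{-J}/(1-\alpha)$. Now use $1-\alpha^{J-j}\le J(1-\alpha)$ and $J2^{-J}\le1$.

Let $\alpha\in(\gamma_k,\gamma_{k+1}]$ with $k\ge2$. Then $J=k$ if $\alpha\le\omega_k$, and $J=k+1$ otherwise. By (3.15), $0\le m_\alpha+2^{-k}/(1-\alpha)\le2$. Since $(1-\alpha)^{-1}>4^k$, for $k>j$ we obtain
$$u_\alpha(x)\le t\omega_j^{-t}+2\ \text{ if }\alpha\le\omega_k,\qquad u_\alpha(x)\ge2^{k-1}-2\ \text{ if }\alpha>\omega_k.\tag{3.16}$$
Taking $\alpha=\omega_k$ and letting $k\to\infty$ verifies Assumption $\underline{\rm B}$.

Any sequence $\alpha_n\uparrow1$ has finitely many terms in each interval $(\gamma_k,\gamma_{k+1}]$. So there is $\omega\in\Omega$ such that none of the intervals $(\gamma_k,\omega_k]$ contains a term. By (3.16), $u_{\alpha_n}(\omega,1,0)\to\infty$. Thus $\underline{\rm B}_{\{\alpha_n\}}$ fails.

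For the same $\omega$, choose $\omega'\in\Omega$ with $\omega'_k<\omega_k$ for all $k$. Restrict the MDP to $\{\omega,\omega'\}\times\mathbb N\times\mathbb N_0$. Since $J(\omega,\alpha_n)=J(\omega',\alpha_n)$ for all $n$, (3.15) gives ${\rm B}_{\{\alpha_n\}}$ for the restricted MDP. At $\alpha=\omega_k$ the two values of $J$ are $k$ and $k+1$. Hence $u_{\omega_k}(\omega',1,0)\ge2^{k-1}-2$ for $k\ge2$, and B fails. $\square$

By Corollary 3.2, the MDP in the second assertion of Theorem 3.11 satisfies ACOI, although it meets the hypotheses of [6, Corollary 3.4] for no sequence. It has uncountably many states, unbounded costs, and more than one action. The last theorem shows that each of these features is necessary.

**Theorem 3.12.** *Let Assumption $\underline{\rm B}$ hold. If $\mathbb X$ is countable or $m_\alpha$ is right-continuous in $\alpha$, then $\underline{\rm B}_{\{\alpha_n\}}$ holds for some sequence. The function $m_\alpha$ is right-continuous if costs are bounded or there is only one action.*

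*Proof.* Let $\mathbb X=\{x^1,x^2,\dots\}$. For each $i$ choose a sequence in $(1-1/i,1)$, increasing to $1$, along which $u_\alpha(x^i)$ is bounded. The union of these sequences has finitely many points below each $\alpha<1$. Its increasing enumeration is the required sequence.

Now let $c\ge0$, so that $v_\alpha(x)$ and $m_\alpha$ are nondecreasing in $\alpha$, and let $m_\alpha$ be right-continuous. Put $\alpha_n=\min\{\alpha:m_\alpha+\theta\ge n\}$. This sequence is nondecreasing and tends to $1$. If $n\le m_\alpha+\theta<n+1$, then $\alpha_n\le\alpha$ and $m_\alpha-m_{\alpha_n}\le1$. Therefore $u_{\alpha_n}(x)\le u_\alpha(x)+1$ for all $x$. After repeated terms are deleted, $\underline{\rm B}_{\{\alpha_n\}}$ holds.

For bounded costs, continuity of $m_\alpha$ was shown in the proof of Theorem 3.3. For a chain satisfying $\underline{\rm B}$, each $v_\alpha(x)$ is a power series converging on $[0,1)$. The infimum $m_\alpha$ is then upper semi-continuous and nondecreasing, and hence right-continuous. $\square$
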